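# One Frank-Wolfe Step per Sample: A Tight $k^{-2/3}$ Rate for the SVM Dual on Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Frank-Wolfe trains an L2-SVM by taking one step on the dual problem whenever a sample arrives. Its dual error after $k$ samples was claimed to be $O(1/k)$. We show that the best worst-case rate for such schemes is $\Theta(k^{-2/3})$.

Fix a bounded kernel and a regularization parameter, and let the samples arrive in random order. Then $B$ Frank-Wolfe steps per sample, each searching all samples seen, leave an expected error of $O((Bk)^{-2/3})$ against the optimum on those samples. No online method that rescales the dual vector and alters $B$ coordinates per sample does better in the worst case. We prove this for $B\le c\sqrt k$ on shuffled data and for $B\le ck^{1/5}$ on i.i.d. data.

We also show that staying $\epsilon$-optimal throughout an i.i.d. stream of length $N\ge\epsilon^{-2}$ takes $\Theta(\min\{\epsilon^{-3/2}\log N,\epsilon^{-2}\})$ expected updates for the worst distribution. The lower bounds use the linear kernel in growing dimension.

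## 1 Introduction

Kernel support vector machines (SVMs) are usually trained through a dual problem with one variable per sample. When samples arrive one at a time, this problem changes while it is being solved. We ask how closely a solver can follow the moving optimum if it alters only a few variables per arrival.

We use the L2-SVM of core vector machines [2]. For samples $(\mathbf x_i,y_i)$ with $y_i=\pm1$, kernel matrix $K$ and parameter $C>0$, let
$$A_{ij}=y_iy_j(K_{ij}+1)+\delta_{ij}/2C .$$
With $\triangle_k$ the unit simplex on the first $k$ coordinates, the dual problem at time $k$ is

(aD-k)
$$v_k=\min_{\boldsymbol\alpha\in\triangle_k}F(\boldsymbol\alpha),\qquad F(\boldsymbol\alpha)=\boldsymbol\alpha^TA\boldsymbol\alpha .$$

A solver that holds $\boldsymbol\alpha^{(k)}$ after processing sample $k$ has *error* $h_k=F(\boldsymbol\alpha^{(k)})-v_k$. For a dataset of size $N$, $h_N$ is the ordinary dual error after one epoch. Throughout, $Q$ is a constant with $A_{ii}\le Q/4$ for all $i$.

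On a fixed dataset the Frank-Wolfe method (FW) [3] has error $O(Q/T)$ after $T$ steps, and this is optimal among solutions with $T$ nonzero entries [4][5][6]. Away steps give linear convergence, at a rate that depends on the instance [7].

Ouyang and Gray [1] proposed to interleave these steps with the arrival of samples. Their algorithm SFW takes one FW step per sample, and its variant MSFW may take an away step instead. They state an error bound of order $Q/k$ for SFW [1, Theorem 4.1], with a constant no larger than our $Q$. The proof uses their inequality (4.18), which makes the optimum over a working set at least as good as the optimum over all samples. Only the reverse inequality holds, so the attainable rate was left undetermined. They also ask why away steps help so little in their experiments.

Several other lines of work follow a changing optimum. Incremental SVM training [8] does so exactly, and LASVM [9] does so approximately with a constant number of pairwise steps per sample. Bounds of order $\epsilon^{-2}$, up to logarithms, on the number of changes under arbitrary insertions are familiar from streaming enclosing balls [10]. Approximate regularization paths have $\Theta(\epsilon^{-1/2})$ pieces [11], but there the motion comes from a scalar parameter. Growing samples have been analyzed for strongly convex empirical averages [12], and Kaiser and Sutter [13] run FW on successive estimates of the domain and objective. We know of no earlier tight bound for (aD-k) on random streams.

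This paper proves three results.

1. In random order, $B$ FW steps per sample over all samples seen give $\mathbb E h_k\le15Q(Bk)^{-2/3}$ (Theorem 4.1).
2. This rate is optimal among online methods that make $B$ coordinate updates per sample. The lower bound holds for $B\le c\sqrt k$ on shuffled datasets (Theorem 5.1) and for $B\le ck^{1/5}$ on i.i.d. streams (Theorem 5.2).
3. For constant $Q$ and $N\ge\epsilon^{-2}$, keeping $h_k\le\epsilon$ for all $k\le N$ on an i.i.d. stream takes $\Theta(\min\{\epsilon^{-3/2}\log N,\epsilon^{-2}\})$ expected updates in the worst case (Theorems 4.2 and 5.3). The lower bound holds even if the stream is known in advance.

Thus no choice of step sizes, selection rule or away steps recovers the rate claimed in [1]. To guarantee an expected error of $O(Q/N)$ at the end of one shuffled epoch, $\Theta(\sqrt N)$ updates per sample are necessary and sufficient. The lower bounds are minimax statements: they use the linear kernel, and the instance and its dimension depend on the horizon or the accuracy.

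The upper bounds combine a deletion inequality of the kind used in leave-one-out estimates [14] with backwards analysis [15]. The lower bounds use two-point comparisons, together with the observation from [4][6] that a quadratic penalty forces accurate solutions to have many nonzero entries. The main work is to construct a distribution under which those entries must be replaced again and again.

## 2 The Frank-Wolfe Method

Let $\phi$ be the feature map of the kernel and put $\mathbf z_i=(y_i\phi(\mathbf x_i),\,y_i,\,\mathbf e_i/\sqrt{2C})$. We call the last block the *ridge* coordinates. Then $F(\boldsymbol\alpha)=\|W(\boldsymbol\alpha)\|^2$ for $W(\boldsymbol\alpha)=\sum_i\alpha_i\mathbf z_i$. So (aD-k) asks for the shortest vector in a convex hull of squared diameter at most $Q$. The minimizer $\boldsymbol\alpha^*$ is unique because $A$ is positive definite.

A point $W$ of a convex hull is its shortest vector exactly when
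$$\langle W,\mathbf z\rangle\ge\|W\|^2\quad\text{for every generator }\mathbf z. \tag{2.1}$$
Equality then holds for every generator that has positive weight in $W$.

For $W=W(\boldsymbol\alpha)$, the *gap* at time $k$ is $G_k(\boldsymbol\alpha)=2\max_{i\le k}\langle W,W-\mathbf z_i\rangle$. Convexity and Cauchy-Schwarz give $F(\boldsymbol\alpha)-v_k\le G_k(\boldsymbol\alpha)\le Q$. An FW step moves to the best point $\boldsymbol\alpha^+$ on the segment from $\boldsymbol\alpha$ to a maximizing vertex $\mathbf e_i$. Trying the step size $G_k/2Q$ shows that
$$F(\boldsymbol\alpha^+)\le F(\boldsymbol\alpha)-G_k(\boldsymbol\alpha)^2/4Q. \tag{2.2}$$
The classical rate survives when the simplex grows between steps.

LEMMA 2.1. *After $T\ge1$ successive FW steps, all taken at times $j$ or later, $F\le v_j+4Q/T$.*

*Proof.* Let $u=F-v_j$. It never increases, and the gap at each step is at least $u$. While $u$ stays positive, (2.2) raises $1/u$ by at least $1/4Q$ per step. ∎

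## 3 Online Methods for the SVM Dual

### 3.1 Coordinate Updates

DEFINITION 3.1. *An* update *at time $k$ replaces $\boldsymbol\alpha$ by $\lambda\boldsymbol\alpha+t\mathbf e_i$, where $\lambda\ge0$, $t\in\mathbb R$ and $i\le k$. An* online $B$-update method *starts from $\mathbf e_1$. After seeing sample $k$, it makes at most $B$ updates and must end in $\triangle_k$.*

Such a method may be randomized, store every sample and compute without limit. It may also know the horizon and the sampling distribution. A toward or away step is one update, and a pairwise step is two. In particular SFW and MSFW, started from the first sample, are online $1$-update methods.

Call two vectors *$T$-close* if, outside some set of at most $T$ coordinates, both are nonnegative multiples of one nonnegative vector. A feasible vector is $T$-close to any vector reached from it by $T$ updates. Applying this to the state at time $k-m$ gives the following.

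PROPOSITION 3.1. *Run an online $B$-update method, with the same random bits, on two streams of length $k$ that agree in their first $k-m$ samples. Its two outputs are $2Bm$-close.*

### 3.2 FW with a Fixed Budget

**Algorithm 1** BUDGET($B$)

1. $\boldsymbol\alpha\leftarrow\mathbf e_1$.
2. For $k=1,2,\dots$: receive sample $k$ and take $B$ FW steps on $\triangle_k$.

If $A\boldsymbol\alpha$ is maintained as in [1], each arrival and each step costs $O(k)$ kernel evaluations.

BUDGET(1) differs from SFW in one respect. SFW rejects a new sample unless it is currently the best vertex, and this can leave a constant error. Take the linear kernel, $C=1/2$, and $N$ positive samples: $(3,-7)$, $(-3,7)$ and $N-2$ copies of $(1,0)$. In a random order, with probability $1/2-1/N$, the point $(3,-7)$ is not first and precedes $(-3,7)$. Its entry of $A\boldsymbol\alpha$ is then $4$, while stored samples have entries at most $3$, so it is rejected. Without it,
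$$F\ge1+\min_t\{(1-4t)^2+50t^2\}>7/4 .$$
Equal weights on the two rare points give $F=3/2$.

### 3.3 FW with a Fixed Accuracy

**Algorithm 2** LAZY($\epsilon$)

1. $\boldsymbol\alpha\leftarrow\mathbf e_1$.
2. For $k=1,2,\dots$: receive sample $k$ and take FW steps on $\triangle_k$ while $G_k(\boldsymbol\alpha)>\epsilon$.

This algorithm always has $h_k\le\epsilon$, and the question is how many steps it takes.

## 4 Convergence Analysis

In this section the samples are *exchangeable*, which covers both i.i.d. streams and uniformly shuffled datasets. Let $\boldsymbol\alpha^*$ solve (aD-k), and define
$$\mu_m=\sum_{i=k-m+1}^k\alpha_i^*,\qquad R_k=\max_{1\le m\le k}\frac{k\mu_m}{m}\ \ge 1 .$$
We first show that the cost of ignoring recent samples is quadratic in their weight.

LEMMA 4.1. *For $0\le m<k$, we have $v_{k-m}-v_k\le Q\mu_m^2$.*

*Proof.* The cases $\mu_m=0$ and $\mu_m=1$ are immediate. Otherwise write $W^*=W(\boldsymbol\alpha^*)=(1-\mu_m)U+\mu_mV$, where $U$ and $V$ are the normalized contributions of the first $k-m$ and the last $m$ samples. Equality in (2.1) gives $\langle W^*,U\rangle=v_k$. Hence
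$$v_{k-m}\le\|U\|^2=v_k+\|U-W^*\|^2=v_k+\mu_m^2\|U-V\|^2 .\qquad∎$$

LEMMA 4.2. *Let $\mathcal G_k$ be generated by the multiset of the first $k$ samples and by all later samples. Then $\Pr(R_k\ge x\mid\mathcal G_k)\le1/x$ for all $x>0$.*

*Proof.* Since the minimizer is unique, permuting the samples permutes its entries. Given $\mathcal G_k$, the entries are therefore a uniform permutation of a fixed list with sum one. Passing from the last $m$ entries to the last $m-1$ drops a uniformly random one of them. So $\mu_m/m$ is a nonnegative martingale as $m$ decreases from $k$ to $1$, with initial value $1/k$. Doob's maximal inequality gives the claim. ∎

THEOREM 4.1. *On an exchangeable stream, BUDGET($B$) satisfies, for every $k$,*
$$\mathbb E h_k\le15\,Q\,(Bk)^{-2/3}.$$
*For every $x\ge1$, it has $h_k\le5Q(x/Bk)^{2/3}$ with probability at least $1-1/x$.*

*Proof.* The algorithm takes $B(m+1)$ steps at times $k-m,\dots,k$. By Lemmas 2.1 and 4.1, simultaneously for all $0\le m<k$,
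$$h_k\le\frac{4Q}{B(m+1)}+\frac{QR_k^2m^2}{k^2}.$$
Let $u=(k^2/BR_k^2)^{1/3}\le k$ and choose $m=\lceil u\rceil-1$. Then $m\le u\le m+1$, so $h_k\le5Q(R_k/Bk)^{2/3}$. Lemma 4.2 gives the tail bound, and also $\mathbb ER_k^{2/3}\le1+\int_1^\infty t^{-3/2}dt=3$. ∎

THEOREM 4.2. *Let $0<\epsilon\le Q$. On any stream LAZY($\epsilon$) takes at most $(Q/\epsilon)^2$ steps. On an exchangeable stream of length $N$, its expected number of steps is at most*
$$26\,Q/\epsilon+52\,(Q/\epsilon)^{3/2}\ln N .$$

*Proof.* Initially $F\le Q/4$, and each step lowers $F$ by more than $\epsilon^2/4Q$. This proves the first claim.

For the second, divide time into phases, working backwards. Put $k_0=N$. If $k_j\ge1$, let $k_{j+1}$ be the largest $k<k_j$ with $v_k>v_{k_j}+\epsilon$, or $0$ if there is none. Phase $j$ is the interval $(k_{j+1},k_j]$.

After $\lceil4Q/\epsilon\rceil$ steps within phase $j$, Lemma 2.1 gives $F\le v_{k_j}+2\epsilon$. At most $8Q/\epsilon$ more steps can follow in that phase. So each phase contains at most $13Q/\epsilon$ steps.

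Call phase $j$ *long* if $R_{k_j}\le2$. The event $\{k_j=k\}$ depends only on $v_k,\dots,v_N$ and so belongs to $\mathcal G_k$. By Lemma 4.2, phase $j$ is long with probability at least $1/2$ given that it exists. For a long phase, either $k_{j+1}=0$ or Lemma 4.1 gives
$$k_j-k_{j+1}\ge\tfrac12k_j\sqrt{\epsilon/Q}.$$
There are therefore at most $1+2\sqrt{Q/\epsilon}\ln N$ long phases. The expected number of all phases is at most twice this. ∎

## 5 Lower Bounds

All instances in this section are linearly separable and use the linear kernel with $C=1/2$. One may take $Q=72$ throughout. In each theorem $c>0$ is an absolute constant, which we make no attempt to optimize.

### 5.1 Shuffled Datasets

THEOREM 5.1. *Let $1\le B\le c\sqrt N$. For every online $B$-update method there is a dataset of size $N$ on which, in uniformly random order,*
$$\Pr\big(h_N>c(BN)^{-2/3}\big)\ge1/12 .$$

*Proof.* Let $n$ be the smallest power of two with $n^3\ge8BN$. Choose orthonormal vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\{\pm1/n\}^{n^2}$ from a Hadamard matrix. The dataset $\mathcal D_0$ consists of

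- $2n$ *heavy* positive points $(1,0,\pm\boldsymbol\xi_j)$;
- $2n^2$ *light* positive points $(1,n^{-1/2},\pm\mathbf e_p)$;
- $N_0=N-2n-2n^2$ identical negative points $(-4,0,\mathbf 0)$.

For small $c$ we have $N_0\ge N/2$. For each of the $2n$ vectors $\boldsymbol\xi=\pm\boldsymbol\xi_j$, let $\mathcal D_{\boldsymbol\xi}$ be $\mathcal D_0$ with the point $(1,0,-\boldsymbol\xi)$ replaced by one more negative point.

*The optima.* Put $r=1/(2n+1)$. Let $\mathbf b=\mathbf 0$ for $\mathcal D_0$ and $\mathbf b=\boldsymbol\xi/4$ for $\mathcal D_{\boldsymbol\xi}$. Writing $\mathbf x_i'$ for the last block of $\mathbf x_i$, set
$$\lambda_i=1-\langle\mathbf b,\mathbf x_i'\rangle\ \text{(heavy)},\qquad\lambda_i=r-\langle\mathbf b,\mathbf x_i'\rangle\ \text{(light)},\qquad\lambda_i=0\ \text{(negative)}.$$
The light weights are at least $r-1/4n\ge1/12n$ and sum to $2n^2r$. The total weight $\Lambda$ lies in $[1,3n]$.

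In $\sum_i\lambda_i\mathbf x_i'$, the light points contribute $-2\mathbf b$ and the heavy points contribute $3\mathbf b$. Since $2nr+r=1$, it follows that $(A\boldsymbol\lambda)_i=2\Lambda+1$ at every positive point. At a negative point $(A\boldsymbol\lambda)_i=3\Lambda$. By (2.1), $\boldsymbol\alpha^*=\boldsymbol\lambda/\Lambda$.

Every light entry of $\boldsymbol\alpha^*$ is thus at least $1/(36n^2)$. The two entries belonging to $\pm\mathbf e_p$ are equal for $\mathcal D_0$. For $\mathcal D_{\boldsymbol\xi}$ they differ by the factor $(r+1/4n)/(r-1/4n)\ge3$.

*Accurate solutions are far apart.* Say that a solution *fails* if its error exceeds $10^{-6}/n^2$. By (2.1) the error is at least $\|\boldsymbol\alpha-\boldsymbol\alpha^*\|^2$. So a solution that does not fail has at most $180^2\cdot10^{-6}n^2<n^2/20$ light entries with relative error above $1/5$.

Suppose solutions for $\mathcal D_0$ and $\mathcal D_{\boldsymbol\xi}$ are $n^2/2$-close and neither fails. Then some pair $\pm\mathbf e_p$ avoids both the exceptional coordinates and all inaccurate entries. The ratio of its larger to its smaller entry is the same in the two solutions. But this ratio is at most $3/2$ in the first and at least $2$ in the second, a contradiction.

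*Coupling.* Let $m=\lceil N/n\rceil\le2N/n$, so that $2Bm\le n^2/2$. Let $X$ be a random ordering of $\mathcal D_0$. With probability at least $1-e^{-2}>4/5$, its last $m$ positions contain a heavy point. In that case form $X'$ by replacing the last heavy point with a negative one. By Proposition 3.1 the method fails on $X$ or on $X'$.

Let $\varphi$ be the largest failure probability over the $2n+1$ datasets. An ordering of $\mathcal D_{\boldsymbol\xi}$ arises as $X'$ from at most $m$ orderings $X$. Also $\mathcal D_0$ has $N_0+1$ times as many distinct orderings as $\mathcal D_{\boldsymbol\xi}$. Therefore
$$\frac45\le\varphi+\frac{2nm}{N_0+1}\varphi\le9\varphi .$$
Since $n<4(BN)^{1/3}$, the theorem follows. ∎

### 5.2 A Hard Distribution

The preceding example relies on heavy points that cancel in pairs at the very end of the epoch. For i.i.d. streams we need a mechanism that keeps operating as the sample grows.

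The negative class will lie on $\Theta(n)$ parabolic arcs, and the optimum will select one position on each arc. A rare positive sample moves a constant fraction of these positions by about $n^{-1/2}$. Leaving the weight at the old positions costs about $n^{-2}$. So does moving it onto only $n^2$ samples, because of the ridge term.

Fix the constants $M=1600$, $\eta=1/100$ and $\delta=10^{-12}2^{-M-8}$. Let $n$ be a sufficiently large power of two and put $D=2^{M+8}n$. Choose an orthonormal basis of $\mathbb R^D$ with entries $\pm D^{-1/2}$, and call its elements *types*. Let $\Theta\subset[-1,1]$ be an evenly spaced grid of $O(\sqrt n)$ points that contains $\pm1$ and has spacing $\varsigma\le\sqrt{\delta/6n}$.

The distribution $\mathcal P_n$ on $\mathbb R^{1+2D}\times\{\pm1\}$ gives each label probability $1/2$.

- A positive sample is $\mathbf x=(1.1-g/n,\ \mathbf 0,\ \boldsymbol\xi)$. Its type $\boldsymbol\xi$ is uniform. Its *grade* $g\in\{1,\dots,\lfloor n/10\rfloor\}$ is independent of the type, with $\Pr(g\ge j)=2^{1-j}$ for $j$ in this range.
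- A negative sample is $\mathbf x=-(1+\theta^2/n,\ \mathbf e_p,\ -\eta\theta\mathbf e_p)$, where $(p,\theta)$ is uniform on $\{1,\dots,D\}\times\Theta$.

Let $c_1$ be a large constant and consider a sample size $k$ with
$$c_1n^{5/2}\le k\le2^{n/20}. \tag{5.3}$$
Define the integer $g^*$ by $4n\le k2^{-g^*}<8n$, and put $\ell^*=1.1-g^*/n$. Then $M<g^*<\lfloor n/10\rfloor-M$. A sample of size $k$ is *typical* if:

- (T1) it has $n$ positives of distinct types and of grade at least $g^*$;
- (T2) its positives satisfy $\sum_j(g_j-g^*)_+^2\le256n$;
- (T3) at most $80\cdot2^Mn$ positives have grade at least $g^*-M$;
- (T4) every pair $(p,\theta)$ occurs at least $900n/\delta$ times.

An i.i.d. sample is typical with probability at least $3/4$. The quantities in (T2) and (T3) have means at most $24n$ and $8\cdot2^Mn$, so each condition fails with probability at most $1/10$. For (T1), until $n$ types have been collected, each draw supplies a new one with probability at least $2n/k$. For (T4), there are $O(n^{3/2})$ pairs, each with expected count at least $1800n/\delta$ when $c_1$ is large. By Chernoff bounds, these two conditions fail with probability $o(1)$.

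We analyze an *ideal problem* in which the negatives fill their arcs and have no ridge coordinates. Listing the label coordinate second, its generators are the positive samples and the arcs:
$$\mathbf z_j=(1.1-g_j/n,\ 1,\ \mathbf 0,\ \boldsymbol\xi_j,\ \mathbf e_j),\qquad\boldsymbol\zeta_{p,\theta}=(1+\theta^2/n,\ -1,\ \mathbf e_p,\ -\eta\theta\mathbf e_p,\ \mathbf 0),\quad|\theta|\le1 .$$
Let $W=(w,\beta,\mathbf a,\mathbf b,\boldsymbol\sigma)$ be the shortest vector in their convex hull, and let $\rho=\|W\|^2$. Here $1\le w\le1.1$, $\sigma_j$ is the weight of $\mathbf z_j$, and $a_p$ is the weight of arc $p$. The function
$$\langle W,\boldsymbol\zeta_{p,\theta}\rangle=w-\beta+a_p+w\theta^2/n-\eta\theta b_p \tag{5.4}$$
has a unique minimizer $t_p$ on $[-1,1]$, namely $\eta nb_p/2w$ clipped to that interval. By (2.1), all the weight of arc $p$ lies at $t_p$, and
$$\langle W,\boldsymbol\zeta_{p,\theta}\rangle-\rho\ge\frac{(\theta-t_p)^2}{n},\qquad\mathbf b=\sum_j\sigma_j\boldsymbol\xi_j-\eta\mathbf q,\quad\text{where }q_p=a_pt_p. \tag{5.5}$$

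Call a type $\boldsymbol\xi$ *free* if $|\langle\mathbf b,\boldsymbol\xi\rangle|\le1/n$ and the positives of that type have total weight zero. A *shock* is a new positive sample of free type and grade $g^*+M$.

LEMMA 5.1. *For a typical sample:*

*(a) $\|(\mathbf a,\mathbf b,\boldsymbol\sigma)\|\le20/\sqrt n$, and $a_p\ge1/(5D)$ for all $p$.*

*(b) At least half of the types are free.*

*(c) Every shock $\mathbf z$ has violation $\gamma=\rho-\langle W,\mathbf z\rangle\in[1/n,\,3M/n]$.*

*Proof.* Put $\nu=\|(\mathbf a,\mathbf b,\boldsymbol\sigma)\|$, $s_+=\sum_j\sigma_j$ and $s_-=\sum_pa_p$, so that $\beta=s_+-s_-$. Let $\bar{\mathbf z}$ be the average of the $n$ positives in (T1), and let $\bar{\boldsymbol\zeta}$ be the average of the $\boldsymbol\zeta_{p,0}$. In each average the last three blocks together have norm at most $\sqrt{2/n}$. Applying (2.1) to $s_+\bar{\mathbf z}+s_-\bar{\boldsymbol\zeta}$ gives
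$$w^2+\beta^2+\nu^2\le w(s_+\ell^*+s_-)+\beta^2+\nu\sqrt{2/n}.$$
By (T2) and Cauchy-Schwarz, $\sum_j\sigma_j(g_j-g^*)\le16\nu\sqrt n$. Hence $w\ge s_+\ell^*+s_--16\nu/\sqrt n$. Substituting gives $\nu\le(17.6+\sqrt2)/\sqrt n\le20/\sqrt n$.

Next,
$$1+\beta^2\le\rho\le\|(\bar{\mathbf z}+\bar{\boldsymbol\zeta})/2\|^2\le1.05^2+2/n,$$
so $|\beta|\le1/2$ and $s_\pm\ge1/4$. Let $r=\rho-w+\beta$. Taking $\theta=0$ in (5.4) gives $a_p\ge r$. If $a_p>0$, equality at $t_p$ gives $a_p\le r+\eta^2nb_p^2/4$. Summing, $1/4\le s_-\le D\max(r,0)+100\eta^2$. Thus $r\ge1/(5D)$, which proves (a).

Let $\kappa=\rho-\beta-w\ell^*$. For a positive sample,
$$\rho-\langle W,\mathbf z_j\rangle=\kappa+w(g_j-g^*)/n-\langle\mathbf b,\boldsymbol\xi_j\rangle-\sigma_j. \tag{5.6}$$
This is nonpositive, and it is zero when $\sigma_j>0$. Averaging over the positives in (T1) gives $\kappa\le\nu\sqrt{2/n}\le29/n$. Summing with weights $\sigma_j$ instead, and using (5.5), gives
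$$s_+\kappa=-\frac wn\sum_j\sigma_j(g_j-g^*)+\langle\mathbf b,\mathbf b+\eta\mathbf q\rangle+\|\boldsymbol\sigma\|^2\ge-\frac{352}n-\eta\nu^2\ge-\frac{356}n .$$
So $|\kappa|\le1500/n$.

By (5.6), a positive with $\sigma_j>0$ and $|\langle\mathbf b,\boldsymbol\xi_j\rangle|\le1/n$ has grade at least $g^*-M$. By (a), at most $400n$ types have $|\langle\mathbf b,\boldsymbol\xi\rangle|>1/n$. With (T3), at most $400n+80\cdot2^Mn\le D/2$ types are not free, which proves (b).

Formula (5.6) also holds for a new sample, with $\sigma_j=0$. For a shock it gives $M-1501\le n\gamma\le1.1M+1501$, which proves (c). ∎

### 5.3 The Effect of One Sample

Add a shock $\mathbf z$ of type $\boldsymbol\xi$ to a typical sample. Primes denote the quantities of the new ideal problem, and $W$ is extended by a zero ridge coordinate. Put $\tau=1/(6000\sqrt D)$.

LEMMA 5.2. *We have $\|W'-W\|\le\gamma$. Moreover, there is a set $P$ of at least $D/200$ arcs with $|t_p'-t_p|\ge2\tau$ for all $p\in P$.*

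*Proof.* Let $\omega$ be the weight of $\mathbf z$ in $W'$, and let $Y=\frac1n\sum_pa_p(t_p-t_p')^2$. All generators other than $\mathbf z$ satisfy (2.1) for $W$, so $\langle W,W'-W\rangle\ge-\omega\gamma$. Applying (2.1) and (5.5) to $W'$ gives $\langle W',W-W'\rangle\ge Y$. Adding the two,
$$\|W'-W\|^2+Y\le\omega\gamma. \tag{5.7}$$
Since $\omega$ is a coordinate of $W'-W$, it follows that $\omega\le\gamma$, $\|W'-W\|\le\gamma$ and $Y\le\gamma^2$.

Also $\rho'\ge\rho+2\langle W,W'-W\rangle\ge\rho-2\gamma^2$. Therefore
$$\langle W'-W,\mathbf z\rangle\ge\rho'-(\rho-\gamma)\ge\gamma-2\gamma^2 .$$
As $\|\mathbf z\|^2\le4.21$ and $\gamma=O(1/n)$, we get $\|W'-W\|^2\ge\gamma^2/5$. Then (5.7) gives $\omega\ge\gamma/5$.

We now show that $\mathbf b$ moves in many coordinates. By Cauchy-Schwarz,
$$\|\mathbf q'-\mathbf q\|_1\le\|\mathbf a'-\mathbf a\|_1+\sum_pa_p|t_p'-t_p|\le\sqrt D\gamma+\sqrt{nY}\le2\sqrt D\gamma .$$
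The type $\boldsymbol\xi$ has weight zero in $W$ and at least $\omega$ in $W'$. Since the types are orthonormal with entries $\pm D^{-1/2}$, (5.5) yields
$$D^{-1/2}\|\mathbf b'-\mathbf b\|_1\ge\langle\boldsymbol\xi,\mathbf b'-\mathbf b\rangle\ge\omega-2\eta\gamma\ge\gamma/6 .$$
The coordinates with $|b_p'-b_p|\ge\gamma/(12\sqrt D)$ thus contribute at least $\sqrt D\gamma/12$ to $\|\mathbf b'-\mathbf b\|_1$. Since $\|\mathbf b'-\mathbf b\|\le\gamma$, there are at least $D/144$ of them. Discard the at most $400n$ with $|b_p|>1/n$, and call the rest $P$. Then $|P|\ge D/200$.

For $p\in P$ we have $|t_p|\le\eta/2$. If $t_p'$ is clipped, then $|t_p'-t_p|\ge1/2$. Otherwise, using $|w'-w|\le\gamma$, $n\gamma\ge1$ and $n$ large,
$$|t_p'-t_p|\ge\frac{\eta n|b_p'-b_p|}{2w'}-\frac{\eta\gamma}2\ge\frac{\eta n\gamma}{30\sqrt D}\ge2\tau .\qquad∎$$

The next lemma returns from the ideal problem to the SVM dual.

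LEMMA 5.3. *Let $S$ be a typical sample. Let $\boldsymbol\alpha$ be a dual solution for $S$, or for $S$ with one extra negative sample. Let $\boldsymbol\alpha'$ be a dual solution for $S$ with a shock added, the samples of $S$ keeping their indices. If both have error at most $\delta/n^2$, they are not $n^2$-close.*

*Proof.* For a feasible $\boldsymbol\alpha$, let $\boldsymbol\alpha_-$ be its restriction to the negatives. Let $\bar W$ be $W(\boldsymbol\alpha)$ without the ridge coordinates of the negatives. Then $\bar W$ lies in the ideal hull, and
$$F(\boldsymbol\alpha)-\rho=\|\bar W-W\|^2+\|\boldsymbol\alpha_-\|^2+2\big(\langle W,\bar W\rangle-\rho\big). \tag{5.8}$$
All three terms are nonnegative.

We first check that the true optimum is at most $\rho+\delta/n^2$. Give the positives their weights $\sigma_j$. Spread each $a_p$ evenly over the copies of the grid point nearest $t_p$ on arc $p$. Using $\|\mathbf a\|^2\le441/n$, the three terms of (5.8) are at most
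$$\frac{4\varsigma^2}{n^2}+\frac{441\eta^2\varsigma^2}n,\qquad\frac{441\,\delta}{900\,n^2},\qquad\frac{2.2\,\varsigma^2}n .$$
The second bound uses (T4). The third uses (5.4) and the fact that a clipped $t_p$ is itself a grid point. The sum is at most $\delta/n^2$. The same argument applies after the shock, because $\|\mathbf a'\|\le20/\sqrt n+\gamma\le21/\sqrt n$.

For the given $\boldsymbol\alpha$, each term of (5.8) is therefore at most $2\delta/n^2$. Write $(p_i,\theta_i)$ for the parameters of negative sample $i$. The three terms give the following bounds.

- The weight on the arcs in $P$ is at least $\sum_{p\in P}a_p-\sqrt{2\delta D}/n\ge10^{-3}-o(1)$.
- Any $n^2+1$ negatives carry weight at most $2\sqrt\delta\le10^{-4}$.
- By (5.5), the negatives with $|\theta_i-t_{p_i}|\ge\tau$ carry weight at most $\delta/(n\tau^2)\le10^{-4}$.

The same bounds hold for $\boldsymbol\alpha'$ with $t'$ in place of $t$, since $\|\mathbf a'-\mathbf a\|_1\le\sqrt D\gamma=o(1)$.

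Let $U$ consist of the negatives of $S$ with $p_i\in P$ and $|\theta_i-t_{p_i}|<\tau$. Define $U'$ likewise with $t'$. By Lemma 5.2 these sets are disjoint. For any set $J$ of at most $n^2$ coordinates, the bounds above give
$$\sum_{U\setminus J}\alpha_i\ge7\cdot10^{-4}>\sum_{U'\setminus J}\alpha_i,\qquad\sum_{U'\setminus J}\alpha_i'\ge7\cdot10^{-4}>\sum_{U\setminus J}\alpha_i' .$$
So outside $J$ the two solutions are not nonnegative multiples of one vector. ∎

### 5.4 Independent Samples

For $k$ satisfying (5.3), let $H$ be the event that a fresh sample is positive with grade $g^*+M$. Its probability is
$$\pi=2^{-g^*-M-1}\ge2^{1-M}n/k. \tag{5.9}$$
Given a typical sample and $H$, Lemma 5.1(b) shows that the fresh sample is a shock with probability at least $1/2$.

THEOREM 5.2. *Let $1\le B\le ck^{1/5}$. There is a distribution, in dimension $O((Bk)^{1/3})$, on whose i.i.d. streams every online $B$-update method has*
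$$\Pr\big(h_k>c(Bk)^{-2/3}\big)\ge c .$$

*Proof.* Use $\mathcal P_n$, where $n$ is the smallest power of two with $n^3\ge4Bk$. For small $c$, the hypothesis makes $n$ large and ensures that $k-1$ satisfies (5.3). Define $g^*$, $H$ and $\pi$ for the sample size $k-1$. Put $m=\lceil k/n\rceil$, so that $2Bm\le n^2$ and $m\pi\ge2^{1-M}$.

Draw an i.i.d. stream $X$ of length $k$ and a uniform position $I$ among the last $m$. Form $X'$ by redrawing sample $I$ conditionally on $H$. With probability at least $\frac34\cdot\frac12\cdot\frac12$, the other $k-1$ samples are typical, $X_I$ is negative, and $X_I'$ is a shock. By Proposition 3.1 and Lemma 5.3, the error then exceeds $\delta/n^2$ on $X$ or on $X'$.

Let $Z$ count the samples in $H$ among the last $m$. The law of $X'$ has density $Z/(m\pi)$ with respect to the law of $X$. This density has second moment at most $1+1/(m\pi)\le2^M$. If $\varphi=\Pr(h_k>\delta/n^2)$ on $X$, Cauchy-Schwarz gives
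$$3/16\le\varphi+\sqrt{2^M\varphi}.$$
So $\varphi$ is at least an absolute constant. Since $n=O((Bk)^{1/3})$, the theorem follows. ∎

The last theorem allows the updates to be distributed over time in any way.

THEOREM 5.3. *Let $0<\epsilon\le c$. There is a distribution, in dimension $O(\epsilon^{-1/2})$, with the following property for every $N\ge\epsilon^{-2}$. Any method that keeps $h_k\le\epsilon$ for all $k\le N$ on an i.i.d. stream makes at least*
$$c\,\min\{\epsilon^{-3/2}\ln N,\ \epsilon^{-2}\}$$
*updates in expectation, even if it is given the whole stream in advance.*

*Proof.* Use $\mathcal P_n$, where $n$ is the largest power of two with $\delta/n^2\ge\epsilon$. Let $N_1=\min\{N,\lfloor2^{n/20}\rfloor\}$. For small $c$, we have $N_1\ge n^4$, and every $k$ with $n^3\le k<N_1$ satisfies (5.3).

For such $k$, by (5.9), the first $k$ samples are typical and the next is a shock with probability at least $\frac38\,2^{1-M}n/k$. On this event Lemma 5.3 forces more than $n^2$ updates at time $k+1$. The expected total is therefore at least
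$$\tfrac38\,2^{1-M}n^3\sum_{k=n^3}^{N_1-1}\frac1k\ \ge\ \tfrac3{32}\,2^{1-M}n^3\ln N_1 .$$
Since $n=\Theta(\epsilon^{-1/2})$ and $\ln N_1=\Theta(\min\{\ln N,n\})$, this is the stated bound. ∎

## 6 Conclusions and Future Work

With a constant number of coordinate updates per sample, the best worst-case dual error on a random stream is $\Theta(k^{-2/3})$. Plain FW attains it, provided old samples remain available as vertices. Away steps therefore cannot improve the worst-case order while samples are still arriving, which gives a partial answer to the question raised in [1]. If a fixed accuracy must hold at all times, lazy FW uses the optimal worst-case expected number of updates up to a constant factor, for streams of length at least $\epsilon^{-2}$.

These results concern the dual objective and imply no lower bound on test error. We do not know the optimal i.i.d. rate for budgets between $k^{1/5}$ and $k^{1/2}$. It also remains open whether the exponent improves in fixed dimension, or for a Gaussian kernel of fixed bandwidth.

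## References

[1] Ouyang, H. & Gray, A. (2010) Fast Stochastic Frank-Wolfe Algorithms for Nonlinear SVMs. In *Proc. SIAM Intl. Conf. on Data Mining (SDM)*.

[2] Tsang, I. W., Kwok, J. T. & Cheung, P. M. (2005) Core Vector Machines: Fast SVM Training on Very Large Data Sets. *Journal of Machine Learning Research* **6**:363-392.

[3] Frank, M. & Wolfe, P. (1956) An Algorithm for Quadratic Programming. *Naval Research Logistics Quarterly* **3**:95-110.

[4] Clarkson, K. L. (2010) Coresets, Sparse Greedy Approximation, and the Frank-Wolfe Algorithm. *ACM Transactions on Algorithms* **6**(4).

[5] Gärtner, B. & Jaggi, M. (2009) Coresets for Polytope Distance. In *Proc. Symposium on Computational Geometry (SoCG)*.

[6] Jaggi, M. (2013) Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization. In *Proc. Intl. Conf. on Machine Learning (ICML)*.

[7] Lacoste-Julien, S. & Jaggi, M. (2015) On the Global Linear Convergence of Frank-Wolfe Optimization Variants. In *Advances in Neural Information Processing Systems (NIPS)*.

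[8] Cauwenberghs, G. & Poggio, T. (2000) Incremental and Decremental Support Vector Machine Learning. In *Advances in Neural Information Processing Systems (NIPS)*.

[9] Bordes, A., Ertekin, S., Weston, J. & Bottou, L. (2005) Fast Kernel Classifiers with Online and Active Learning. *Journal of Machine Learning Research* **6**:1579-1619.

[10] Agarwal, P. K. & Sharathkumar, R. (2010) Streaming Algorithms for Extent Problems in High Dimensions. In *Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)*.

[11] Giesen, J., Müller, J., Laue, S. & Swiercy, S. (2012) Approximating Concavely Parameterized Optimization Problems. In *Advances in Neural Information Processing Systems (NIPS)*.

[12] Daneshmand, H., Lucchi, A. & Hofmann, T. (2016) Starting Small: Learning with Adaptive Sample Sizes. In *Proc. Intl. Conf. on Machine Learning (ICML)*.

[13] Kaiser, M. & Sutter, T. (2026) A Recursive Domain- and Objective-Adaptive Frank-Wolfe Algorithm. arXiv:2606.03383.

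[14] Vapnik, V. & Chapelle, O. (2000) Bounds on Error Expectation for Support Vector Machines. *Neural Computation* **12**(9):2013-2036.

[15] Seidel, R. (1993) Backwards Analysis of Randomized Geometric Algorithms. In *New Trends in Discrete and Computational Geometry*. Springer-Verlag.
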